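# Essential solution sets of mixed variational relation problems under perturbation of all data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Yang's mixed general type of variational relation problems on compact convex subsets $X,Y,Z$ of normed spaces, with continuous compact-valued mappings, convex constraint sets and closed relations of KKM type. We prove that every such problem has a connected component of solutions that is essential under simultaneous perturbation of all its data. Yang's theorem requires the auxiliary mapping into $Z$ to be kept fixed and its values to partition $Z$. We then show that minimal essential sets are connected, for all $X,Y$ and all problems, if and only if $\dim Z\ne1$. Finally, for $\dim Z\ge2$ and under a constraint qualification, we characterize the essential sets by a fixed point index. The qualification holds for all unconstrained problems and, when $X$ and $Y$ are finite-dimensional, on an open dense set of problems.

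**MSC:** 49J53; 49J40; 47H11

**Keywords:** variational relation problems; essential components; minimal essential sets; fixed point index

## 1 Introduction

Variational relation problems were proposed by Luc [1] as a common framework for equilibrium problems and variational inclusions. Balaj and Lin [2] treated two types in which an auxiliary variable $z\in P(x)$ is quantified existentially or universally, and Yang [3] combined them into a mixed problem. Essential components, which go back to Kinoshita [4], have been studied for other variational relation problems in [5–7].

The closest result to ours is [3, Theorems 4.1 and 4.2]. It states that minimal essential sets of the mixed problem are connected, and hence that an essential component exists. There the auxiliary mapping $P:X\times Y\rightrightarrows Z$ is not perturbed, its values at distinct points must be disjoint, and these values must cover $Z$. A single-valued $P$ must therefore be a homeomorphism. The restrictions are used to glue the graphs of two relations by the method of Yu and Zhou [8].

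We work in the whole space of problems satisfying the hypotheses of the existence theorem [3, Theorem 2.2], and we perturb $P$ together with the other data. Our results are as follows.

1. Every problem has an essential component (Theorem 3.2).
2. If $\dim Z\ne1$, every minimal essential set is connected. If $\dim Z=1$, this fails for suitable $X$ and $Y$ (Theorem 4.2). So the route taken in [3] cannot give the first result in general.
3. If $\dim Z\ge2$ and a constraint qualification holds, a closed set of solutions is essential exactly when it satisfies an index condition (Theorem 5.1). The bound on the dimension is sharp.

The link between index and essentiality is due to O'Neill [9] for fixed points. Versions for finite games were obtained by Govindan and Wilson [10] and by Govindan, Laraki and Pahl [11], who enlarge the game by duplicate strategies. Here $X,Y,Z$ stay fixed. The main new tool is Theorem 4.1, which, for $\dim Z\ge2$, encodes local changes of a problem in small perturbations of $P$ and of the relations.

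## 2 Mixed variational relation problems and abstract economies

Let $X,Y,Z$ be nonempty compact convex subsets of real normed spaces, which we may assume complete. Products carry the maximum norm, and $h$ denotes the Hausdorff distance. Put $K=X\times Y$ and write its points as $w=(x,y)$. Topological terms for subsets of $X,Y,Z$ and their products refer to the relative topology. The dimension of a convex set is that of its affine hull. We write $\operatorname{ri}X$ for the interior of $X$ in its affine hull if $\dim X<\infty$, and put $\operatorname{ri}X=\emptyset$ otherwise.

As in [3], $\mathcal M$ is the set of all $q=(S,T,P,R,Q)$ such that:

- (i) $S:K\rightrightarrows X$, $T:K\rightrightarrows Y$ and $P:K\rightrightarrows Z$ are continuous with nonempty compact values, and $S,T$ have convex values;
- (ii) the relations $R\subset X\times Y\times Z$ and $Q\subset Y\times X\times Z$ are closed;
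- (iii) if $w\in K$, $u_1,\dots,u_n\in X$ and $x\in\operatorname{co}\{u_1,\dots,u_n\}$, then $(u_i,y,z)\in R$ for some $i$ and some $z\in P(w)$;
- (iv) if $w\in K$, $v_1,\dots,v_n\in Y$ and $y\in\operatorname{co}\{v_1,\dots,v_n\}$, then there is $i$ with $(v_i,x,z)\in Q$ for all $z\in P(w)$.

The solution set $F(q)$ consists of the points $w\in K$ with $x\in S(w)$, $y\in T(w)$ and
$$\forall u\in S(w)\ \exists z\in P(w):\ (u,y,z)\in R,\qquad \forall v\in T(w)\ \forall z\in P(w):\ (v,x,z)\in Q.$$
The metric on $\mathcal M$ is
$$\rho(q,q')=\sup_K h(S,S')+\sup_K h(T,T')+\sup_K h(P,P')+h(R,R')+h(Q,Q').$$

**Definition 2.1** A nonempty closed set $e\subset F(q)$ is *essential* if every open set containing $e$ meets $F(q')$ for all $q'\in\mathcal M$ sufficiently close to $q$. It is a *minimal essential set* if, in addition, no proper subset is essential.

**Remark 2.1** A closed subset of $F(q)$ containing an essential set is essential. By compactness and Zorn's lemma, every essential set contains a minimal one.

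We use abstract economies in the sense of Shafer and Sonnenschein [12]. For $A\subset K\times X$, write $A(w)=\{u:(w,u)\in A\}$.

**Definition 2.2** An *economy* is a quadruple $(S,T,A,B)$, where $S,T$ are as in (i), the sets $A\subset K\times X$ and $B\subset K\times Y$ are open, and $x\notin\operatorname{co}A(w)$, $y\notin\operatorname{co}B(w)$ for all $w$. An *equilibrium* is a point $w$ with
$$x\in S(w),\qquad y\in T(w),\qquad S(w)\cap A(w)=\emptyset,\qquad T(w)\cap B(w)=\emptyset.$$

For $q\in\mathcal M$ define the continuous functions
$$a_q(w,u)=\min_{z\in P(w)}d\big((u,y,z),R\big),\qquad b_q(w,v)=\max_{z\in P(w)}d\big((v,x,z),Q\big),$$
and put $A_q=\{a_q>0\}$, $B_q=\{b_q>0\}$. Conditions (iii) and (iv) say exactly that $x\notin\operatorname{co}A_q(w)$ and $y\notin\operatorname{co}B_q(w)$. Thus $(S,T,A_q,B_q)$ is an economy, and its equilibrium set is $F(q)$. The triangle inequality gives
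$$|a_q-a_{q'}|\le\rho(q,q'),\qquad |b_q-b_{q'}|\le\rho(q,q').\tag{2.1}$$

Let $\operatorname{pos}D$ be the set of nonempty finite sums of positive multiples of elements of $D$. It is convex, and it contains $0$ if and only if $0\in\operatorname{co}D$. Put
$$\tilde A_q(w)=\begin{cases}X\cap\big(x+\operatorname{pos}(A_q(w)-x)\big)&\text{if }x\in\operatorname{ri}X,\\ A_q(w)&\text{otherwise,}\end{cases}$$
and define $\tilde B_q(w)$ in the same way from $B_q$, $Y$ and $y$. Then $A_q(w)\subset\tilde A_q(w)$ and $x\notin\operatorname{co}\tilde A_q(w)$, and likewise for $\tilde B_q$.

**Lemma 2.1** *The set $\{(q,w,u):u\in\tilde A_q(w)\}$ is open in $\mathcal M\times K\times X$. The corresponding statement holds for $\tilde B$.*

*Proof* The condition $u\in A_q(w)$ is open by (2.1). Now let $x\in\operatorname{ri}X$ and $u=x+\sum_i t_i(u_i-x)$, with $t_i>0$ and $u_i\in A_q(w)$. Moving each $u_i$ slightly toward $x$ and adjusting $t_i$, we may assume $u_i\in\operatorname{ri}X$. For $(q',w',u')$ near $(q,w,u)$, define $u_1'$ by
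$$u'=x'+t_1(u_1'-x')+\sum_{i\ge2}t_i(u_i-x').$$
The point $u_1'$ lies in the affine hull of $X$ and is near $u_1$, so it lies in $X$. Moreover $x'\in\operatorname{ri}X$, and $u_1'$ and the $u_i$ with $i\ge2$ belong to $A_{q'}(w')$. Hence $u'\in\tilde A_{q'}(w')$. □

**Definition 2.3** The *core* $F^\circ(q)$ is the equilibrium set of the economy $(S,T,\tilde A_q,\tilde B_q)$. It is a subset of $F(q)$.

## 3 Existence of essential components

We need two classical results.

**Lemma 3.1** ([13]) *A lower semicontinuous mapping from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection through any given point of its graph.*

**Lemma 3.2** ([14]) *To each continuous $f:K\to K$ and each open $U\subset K$ with no fixed point on $\partial U$, one can assign an integer $\operatorname{ind}(f,U)$ with the following properties.*

- *It is additive over finitely many disjoint open subsets of $U$ that cover the fixed points in $U$. In particular, it is zero if there are no such points.*
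- *It is invariant under homotopies without fixed points on $\partial U$, and $\operatorname{ind}(f,K)=1$.*
- *If $f(K)\subset\operatorname{ri}L$ for a polytope $L\subset K$, it equals the Brouwer degree at $0$ of $\mathrm{id}-f$ on $U\cap\operatorname{ri}L$.*

**Theorem 3.1** *There is a continuous map $\Phi=(\Phi_1,\Phi_2):\mathcal M\times K\to K$ such that the fixed point set of $\Phi(q,\cdot)$ is $F^\circ(q)$ for every $q$. Moreover,*
$$\Phi_1(q,w)-x\in\begin{cases}\operatorname{pos}(S(w)-x)&\text{if }x\notin S(w),\\ \operatorname{pos}(A_q(w)-x)\cup\{0\}&\text{if }x\in S(w),\end{cases}\tag{3.1}$$
*and likewise for $\Phi_2$.*

*Proof* Using the case distinction of Borglin and Keiding [15], put
$$\Gamma_1(q,w)=\begin{cases}S(w)&\text{if }x\notin S(w),\\ \operatorname{co}\big(S(w)\cap\tilde A_q(w)\big)&\text{if }x\in S(w).\end{cases}$$
This set is convex and does not contain $x$. Let $\Omega_1$ be the set of pairs $(q,w)$ at which it is nonempty.

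The mapping $(q,w)\mapsto S(w)$ is continuous, so Lemma 3.1 applies to it. Fix $(q,w)\in\Omega_1$. If $x\notin S(w)$, the same holds nearby, and any continuous selection of this mapping is locally a selection of $\Gamma_1$. Otherwise take a selection through a point of $S(w)\cap\tilde A_q(w)$. By Lemma 2.1, its value at every nearby $(q',w')$ lies in $S'(w')\cap\tilde A_{q'}(w')\subset\Gamma_1(q',w')$. Hence $\Omega_1$ is open, and a partition of unity gives a continuous selection $\gamma_1$ of $\Gamma_1$ on $\Omega_1$.

Choose a continuous $t_1:\mathcal M\times K\to[0,1]$ that is positive exactly on $\Omega_1$. Put $\Phi_1=x+t_1(\gamma_1-x)$ on $\Omega_1$ and $\Phi_1=x$ elsewhere. This map is continuous because $X$ is bounded, and it satisfies (3.1). Define $\Gamma_2$, $\Omega_2$ and $\Phi_2$ from $T$ and $\tilde B$ in the same way. Then $\Phi(q,w)=w$ if and only if $(q,w)\notin\Omega_1\cup\Omega_2$, that is, $w\in F^\circ(q)$. □

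**Definition 3.1** For a clopen subset $E$ of the compact set $F^\circ(q)$, put $i_q(E)=\operatorname{ind}(\Phi(q,\cdot),V)$, where $V\supset E$ is open and $\overline V\cap F^\circ(q)=E$. A closed set $e\subset F(q)$ *carries index* if every neighborhood of $e$ contains a clopen subset $E$ of $F^\circ(q)$ with $i_q(E)\ne0$.

By additivity, $i_q(E)$ does not depend on $V$. Nor does it depend on the choices made in constructing $\Phi$. Indeed, on $\Omega_1$ the vector $\Phi_1-x$ lies in the convex set $\operatorname{pos}(\Gamma_1-x)$, which omits $0$, and similarly for $\Phi_2$. So the linear homotopy between two choices has a constant fixed point set.

**Theorem 3.2** *Let $q\in\mathcal M$. Every closed subset of $F(q)$ that carries index is essential, and some connected component of $F^\circ(q)$ carries index. In particular, $F(q)$ has an essential connected component.*

*Proof* Let $e$ carry index and let $U\supset e$ be open. Choose a clopen subset $E\subset U$ of the core with $i_q(E)\ne0$, and choose $V\subset U$ as in Definition 3.1. The function $\|\Phi(q,w)-w\|$ has a positive lower bound on $\partial V$. Since $K$ is compact, $\Phi(q',\cdot)\to\Phi(q,\cdot)$ uniformly as $q'\to q$. Hence $\operatorname{ind}(\Phi(q',\cdot),V)=i_q(E)\ne0$ for $q'$ near $q$, and $F(q')$ meets $U$.

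Suppose that no component of $F^\circ(q)$ carries index. In a compact metric space, every neighborhood of a component contains a clopen set containing that component. So $F^\circ(q)$ is covered by finitely many clopen sets all of whose clopen subsets have index zero. Making these sets disjoint and adding their indices gives $\operatorname{ind}(\Phi(q,\cdot),K)=0$, contrary to Lemma 3.2.

Thus some component of $F^\circ(q)$ is essential, and so is the component of $F(q)$ containing it. □

**Remark 3.1** Theorem 3.2 has exactly the hypotheses of [3, Theorem 2.2], which asserts only that $F(q)\ne\emptyset$. It also contains [3, Theorem 4.2], since a set that is essential in $\mathcal M$ remains essential when fewer perturbations are allowed.

## 4 Connectedness of minimal essential sets

Approximation of continuous set-valued mappings by finite-valued ones is known from Curtis and Nguyen To Nhu [16]. We need a version that prescribes exactly where certain points belong to the values.

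**Lemma 4.1** *Let $\dim Z\ge2$, let $P$ be as in (i), and let $\varepsilon>0$. For $j$ in a finite set, let $z_j\in Z$ and let $C_j\subset K$ be closed, possibly empty, with $d(z_j,P(w))<\varepsilon$ on $C_j$. Then there are distinct points $m_j\in Z$ with $\|m_j-z_j\|<\varepsilon$, and a continuous $P':K\rightrightarrows Z$ with nonempty finite values, such that*
$$\sup_K h(P,P')\le5\varepsilon,\qquad m_j\in P'(w)\iff w\in C_j.$$

*Proof* Since $Z$ is convex and $\dim Z\ge2$, every line meets $Z$ in a nowhere dense subset of $Z$. Choosing points one at a time, we obtain the $m_j$ and a finite set $\Lambda\subset Z$ such that $d(z,\Lambda)<\varepsilon$ for all $z\in Z$, all the chosen points are distinct, and no three are collinear. For $p\in\Lambda$ put
$$\theta_p(w)=\min\big\{1,\max\{0,\,2-d(p,P(w))/\varepsilon\}\big\},\qquad G_p=\{\theta_p>0\}.$$
Choose $p_j\in\Lambda$ with $\|p_j-z_j\|<\varepsilon$. Then $C_j\subset G_{p_j}$. So there is a continuous $\tau_j:K\to[0,1]$ that vanishes outside $G_{p_j}$ and equals $1$ exactly on $C_j$. Let $P'(w)$ consist of the points
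$$p+\theta_p(w)(p'-p)\qquad(p,p'\in\Lambda,\ \|p-p'\|\le3\varepsilon,\ w\in G_p),$$
$$p_j+\tau_j(w)(m_j-p_j)\qquad(w\in G_{p_j}).$$

Taking $p'=p$ shows that $p\in P'(w)$ for $w\in G_p$. Hence every point of $P(w)$ is within $\varepsilon$ of $P'(w)$. Conversely, every point of $P'(w)$ is within $3\varepsilon$ of some $p$ with $d(p,P(w))<2\varepsilon$. This proves the distance bound.

The mapping $P'$ is a finite union of continuous functions defined on open sets, so it is lower semicontinuous. Let $w\in\overline{G_p}\setminus G_p$. Every function listed with base point $p$ extends continuously to $w$ with value $p$. Choose $z\in P(w)$ with $\|z-p\|\le2\varepsilon$ and $p''\in\Lambda$ with $\|p''-z\|<\varepsilon$. Then $\theta_{p''}(w)=1$ and $\|p-p''\|\le3\varepsilon$, so $p\in P'(w)$. Thus replacing each $G_p$ by its closure does not change $P'$. Its graph is therefore closed, and $P'$ is continuous.

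By general position, $m_j$ lies on none of the segments used except $[p_j,m_j]$. So $m_j\in P'(w)$ if and only if $\tau_j(w)=1$. □

**Definition 4.1** An economy $(S',T',A',B')$ is *$\varepsilon$-near* $q$ if
$$\sup_K h(S,S')\le\varepsilon,\quad \sup_K h(T,T')\le\varepsilon,\quad \{a_q>\varepsilon\}\subset A',\quad \{b_q>\varepsilon\}\subset B'.$$

The sets $A'$ and $B'$ may be much larger than $A_q$ and $B_q$.

**Theorem 4.1** *Let $\dim Z\ge2$, $q\in\mathcal M$ and $\varepsilon>0$, and let $W\subset K$ be compact. If some economy $\varepsilon$-near $q$ has no equilibrium in $W$, then there is $q'\in\mathcal M$ with $\rho(q,q')\le15\varepsilon$ and $F(q')\cap W=\emptyset$.*

*Proof* Let $(S',T',A',B')$ be the economy.

(1) The set $W'=\{w\in W:x\in S'(w),\ y\in T'(w)\}$ is compact. At each of its points, $S'(w)$ meets $A'(w)$ or $T'(w)$ meets $B'(w)$. If $u\in S'(w)\cap A'(w)$, take a compact product neighborhood $C\times D\subset A'$ of $(w,u)$. By lower semicontinuity, $S'(w')$ meets $D$ for all $w'$ near $w$. The same applies to $T'$ and $B'$. A finite subcover gives compact sets $A_0\subset A'$ and $B_0\subset B'$ such that, for every $w\in W'$, $S'(w)$ meets $A_0(w)$ or $T'(w)$ meets $B_0(w)$.

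It suffices to construct $q'=(S',T',P',R',Q')$ satisfying (i), (ii), $\rho(q,q')\le15\varepsilon$ and
$$A_0\subset A_{q'}\subset A',\qquad B_0\subset B_{q'}\subset B'.\tag{4.1}$$
The upper inclusions then give (iii) and (iv), and the lower ones give $F(q')\cap W=\emptyset$.

(2) We choose three finite families, with disjoint index sets $I_1,I_2,I_3$.

For $(w,u)\in(K\times X)\setminus A'$ we have $a_q(w,u)\le\varepsilon$. Choose $z\in P(w)$ with $d((u,y,z),R)\le\varepsilon$. Take closed balls $C\subset K$ and $D\subset X$ about $w$ and $u$, of positive radii at most $\varepsilon$, such that $C\times D$ misses $A_0$ and $d(z,P(\cdot))<\varepsilon$ on $C$. Finitely many of these products $C_j\times D_j$, $j\in I_1$, cover $(K\times X)\setminus A'$. Let $z_j$ be the associated points.

For $(w,v)\in B_0$ choose any $z\in P(w)$. Take closed balls $C\subset K$ and $D\subset Y$ about $w$ and $v$, of positive radii, such that $C\times D\subset B'$ and $d(z,P(\cdot))<\varepsilon$ on $C$. Finitely many sets $C_j\times\operatorname{int}D_j$, $j\in I_2$, cover $B_0$. Again let $z_j$ be the associated points.

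Finally, let $\{z_j:j\in I_3\}$ be a finite $\varepsilon$-net of $Z$, and put $C_j=\emptyset$ for $j\in I_3$. Apply Lemma 4.1 to all the pairs $(z_j,C_j)$ to obtain the points $m_j$ and the mapping $P'$.

(3) Define the closed relation
$$R'=\bigcup_{j\in I_1}\big(D_j\times\operatorname{pr}_Y(C_j)\times\{m_j\}\big)\ \cup\ \big\{(u,y,m_j):j\in I_3,\ d((u,y,m_j),R)\le2\varepsilon\big\}.$$
Every point of $R'$ is within $2\varepsilon$ of $R$, and every point of $R$ is within $2\varepsilon$ of the second part of $R'$. Thus $h(R,R')\le2\varepsilon$. Since $m_j\in P'(w)$ exactly when $w\in C_j$, the complement of $A_{q'}$ is $\bigcup_{j\in I_1}C_j\times D_j$. This gives the first half of (4.1).

(4) Choose $\beta>0$ smaller than all distances between distinct points $m_j$, and so small that
$$\{w:d(m_j,P'(w))\le\beta\}\times D_j\subset B'\qquad(j\in I_2).\tag{4.2}$$
This is possible because the compact sets on the left decrease to $C_j\times D_j$ as $\beta\downarrow0$. Define the closed relation
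$$Q'=\big\{\xi\in Y\times X\times Z:d(\xi,Q)\le6\varepsilon\big\}\setminus\bigcup_{j\in I_2}\big(\operatorname{int}D_j\times X\times\{z:\|z-m_j\|<\beta\}\big).$$
If $(v,x,z)\in Q$, there is $j\in I_3$ with $\|z-m_j\|\le2\varepsilon$, and then $(v,x,m_j)\in Q'$. Hence $h(Q,Q')\le6\varepsilon$.

If $(w,v)\in C_j\times\operatorname{int}D_j$ with $j\in I_2$, then $m_j\in P'(w)$ and $(v,x,m_j)\notin Q'$. So $B_0\subset B_{q'}$. Conversely, suppose that $z\in P'(w)$ and $(v,x,z)\notin Q'$. If $d((v,x,z),Q)>6\varepsilon$, then $b_q(w,v)>\varepsilon$, because $d(z,P(w))\le5\varepsilon$. Otherwise $(v,x,z)$ lies in one of the deleted sets, and (4.2) applies. In both cases $(w,v)\in B'$. This proves the second half of (4.1).

Finally, $\rho(q,q')\le\varepsilon+\varepsilon+5\varepsilon+2\varepsilon+6\varepsilon=15\varepsilon$. □

**Theorem 4.2**

(a) *If $\dim Z\ne1$, then for all $X,Y$ and all $q\in\mathcal M$, every minimal essential set of $F(q)$ is connected.*

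(b) *If $\dim Z=1$, then for $X=\{0\}$ and $Y=[-3,3]$ there is $q\in\mathcal M$ with a disconnected minimal essential set.*

*Proof* (a) Suppose that a minimal essential set is the union of disjoint nonempty compact sets $c_1,c_2$. Neither is essential. So there are disjoint open sets $O_i\supset c_i$ such that, for each $\varepsilon>0$, some $q^i\in\mathcal M$ satisfies $\rho(q,q^i)\le\varepsilon$ and $F(q^i)\cap O_i=\emptyset$.

Fix compact neighborhoods $W_i\subset O_i$ of $c_i$, and a continuous $\lambda:K\to[0,1]$ equal to $1$ on $W_1$ and to $0$ on $W_2$. Put
$$S'=\lambda S^1+(1-\lambda)S^2,\qquad A'=\{a_q>\varepsilon\}\cup\bigcup_{i=1,2}\big(A_{q^i}\cap(O_i\times X)\big),$$
and define $T',B'$ in the same way. By (2.1), $A'(w)=A_{q^i}(w)$ on $O_i$, while $A'(w)\subset A_q(w)$ outside $O_1\cup O_2$. Convexity of $S(w)$ gives $h(S(w),S'(w))\le\varepsilon$. Thus $(S',T',A',B')$ is an economy $\varepsilon$-near $q$. It agrees on $W_i$ with the economy of $q^i$, so it has no equilibrium in $W_1\cup W_2$.

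If $\dim Z\ge2$, Theorem 4.1 gives a problem within $15\varepsilon$ of $q$ with no solution in $W_1\cup W_2$. If $Z$ is a point, (iii) and (iv) with $n=1$ force the relations of every problem to hold everywhere, and $(S',T',P,R,Q)$ is such a problem. Since $\varepsilon$ is arbitrary, $c_1\cup c_2$ is not essential, a contradiction.

(b) After an affine change of variable, which only rescales distances in $Z$, we may take $Z=[-1,1]$. Identify $K$ with $Y$. Let $S\equiv X$, let $R$ and $Q$ hold everywhere, and put
$$T(y)=[y-\tfrac12,y+\tfrac12]\cap Y,\qquad P(y)=\{\sin\pi y\}.$$
Then $F(q)=Y$. We show that $e=\{-2,0,2\}$ is essential and that none of its one-point subsets is. A minimal essential subset of $e$ then has two or three points.

Let $U\supset e$ be open. Choose $s\in(0,\frac14]$ with $I=[-s,s]\subset U$, and put $\delta=\frac14\sin\pi s$. Suppose that $\rho(q,q')<\delta$ and $F(q')\cap U=\emptyset$. Since $X$ is a point, $A_{q'}=\emptyset$. For $y\in I\cup\{-2,2\}$, the interval $T'(y)$ contains $y$ and lies in $[y-1,y+1]$. As $y$ is not a solution, $T'(y)$ meets $B_{q'}(y)$.

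At $y=\pm2$ this gives points $v_+\ge1$, $v_-\le-1$ and $z_\pm\in P'(\pm2)$ with $(v_\pm,0,z_\pm)\notin Q'$. Here $|z_\pm|<\delta$. The continuous function $y\mapsto\max P'(y)$ is less than $-\delta$ at $-s$ and greater than $\delta$ at $s$. It therefore takes the values $z_\pm$ at some points $y_\pm\in I$, and then $v_\pm\in B_{q'}(y_\pm)$. Consequently the sets
$$\{y\in I:B_{q'}(y)\text{ contains a point}>y\},\qquad\{y\in I:B_{q'}(y)\text{ contains a point}<y\}$$
are nonempty. They are open in $I$, and they cover $I$ because $B_{q'}(y)$ is nonempty and omits $y$. So they have a common point $y$. Then $y\in\operatorname{co}B_{q'}(y)$, contrary to (iv). Hence $e$ is essential.

Now fix $k\in e$ and $0<\varepsilon<\frac15$. Put $J=(k+\frac14,k+\frac12)$ and $O=(-\frac12,\frac12)\setminus\varepsilon\mathbb Z$. Keep $S,T,R$, and let
$$P'(y)=[\sin\pi y-\varepsilon,\sin\pi y+\varepsilon]\cap Z,\qquad Q'=(Y\times X\times Z)\setminus(J\times X\times O).$$
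Then $B_{q'}(y)=J$ if $P'(y)$ meets $O$, and $B_{q'}(y)=\emptyset$ otherwise. For $y\in J$ we have $P'(y)\subset(\frac12,1]$, so (iv) holds. Thus $q'\in\mathcal M$ and $\rho(q,q')\le2\varepsilon$. If $|y-k|<\frac16$, then $P'(y)$ meets $O$ and $k+\frac13\in T(y)\cap J$, so $y\notin F(q')$. Hence $\{k\}$ is not essential. □

## 5 Characterization of essential sets

**Definition 5.1** A problem $q\in\mathcal M$ is *qualified* if, at every $w\in F^\circ(q)$,
$$A_q(w)\ne\emptyset\ \Rightarrow\ x\in\operatorname{ri}X,\qquad B_q(w)\ne\emptyset\ \Rightarrow\ y\in\operatorname{ri}Y.$$

**Remark 5.1** (1) If $q$ is unconstrained, that is, $S\equiv X$ and $T\equiv Y$, then $A_q(w)$ and $B_q(w)$ are empty at every solution. So $q$ is qualified and $F^\circ(q)=F(q)$, in any dimension.

(2) Let $X,Y$ be finite-dimensional. Problems with $S(K)\subset\operatorname{ri}X$ and $T(K)\subset\operatorname{ri}Y$ are qualified. They form an open subset of $\mathcal M$, because $S(K)$ and $T(K)$ are compact. This subset is dense, since one can contract $S$ and $T$ slightly toward relative interior points.

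**Lemma 5.1** (Hopf) *Let $\Omega\subset\mathbb R^n$, $n\ge1$, be open and connected, let $p\in\Omega$, and let $\phi:\Omega\to\mathbb R^n$ be continuous with compact zero set. There is a continuous $\psi:\Omega\to\mathbb R^n$, equal to $\phi$ outside a compact subset of $\Omega$, that has no zero other than possibly $p$, and no zero at all if $\deg(\phi,\Omega,0)=0$.*

This is a standard form of Hopf's extension theorem [17, Chapter 5]. One applies that theorem to a compact connected $n$-manifold in $\Omega$ whose interior contains $p$ and the zeros. If the degree is nonzero, one first removes a small ball about $p$ and uses on it the cone over a sphere map of that degree. For $n=1$, piecewise linear interpolation suffices.

The next lemma adapts O'Neill's construction [9] to compact convex sets of any dimension. The device of first moving the fixed points off the boundary is also used in [11].

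**Lemma 5.2** *Let $f:K\to K$ be continuous, let $U\subset K$ be nonempty, open and connected with no fixed point on $\partial U$, and let $O\subset U$ be open. Suppose that $O\ne\emptyset$ or $\operatorname{ind}(f,U)=0$. Then there is a continuous $g:K\to K$, equal to $f$ outside $U$, whose fixed points in $U$ all lie in $O$.*

*Proof* We may assume that $K$ is not a point. Choose $c\in U$, with $c\in O$ if $O\ne\emptyset$. Using finitely many closed balls and paths, choose a compact connected $C\subset U$ containing $c$ and all fixed points in $U$. Write $C_t=\{w\in K:d(w,C)<t\}$. Take $\delta>0$ such that $\overline{C_{4\delta}}\subset U$ and, if $O\ne\emptyset$, the $\delta$-ball about $c$ lies in $O$. Take $\nu\in(0,\delta)$ with $\|f(w)-w\|>\nu$ on $\overline U\setminus C_\delta$.

A Schauder projection followed by a slight contraction gives a polytope $L\subset K$ of positive dimension and a continuous $\pi:K\to\operatorname{ri}L$ with $\|\pi(w)-w\|<\nu$. The linear homotopy from $f$ to $\pi f$ has no fixed point in $\overline U\setminus C_\delta$. Put
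$$\Omega=\{w\in\operatorname{ri}L:d(w,\pi(C))<2\delta\}.$$
This set is connected, being a union of convex neighborhoods of the points of the connected set $\pi(C)$. Also $C_\delta\cap\operatorname{ri}L\subset\Omega\subset C_{3\delta}$. So the zeros of $\phi=\mathrm{id}-\pi f$ in $\Omega$ are exactly the fixed points of $\pi f$ in $\overline U$. They form a compact set, and $\deg(\phi,\Omega,0)=\operatorname{ind}(f,U)$.

Take $\psi$ from Lemma 5.1 with $p=\pi(c)$, equal to $\phi$ outside a compact set $D\subset\Omega$. Choose a continuous $t:\Omega\to(0,1]$, equal to $1$ outside a compact subset of $\Omega$, and so small on $D$ that $w-t(w)\psi(w)\in L$ there. Outside $D$ this inclusion holds by convexity. Put $g_0=\mathrm{id}-t\psi$ on $\Omega$ and $g_0=\pi f$ on $(L\setminus\Omega)\cup(K\setminus C_{3\delta})$. This is a continuous map from a closed subset of $K$ to $L$. By Tietze's theorem and a retraction onto $L$, it extends to a continuous $g_0:K\to L$.

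Let $\chi:K\to[0,1]$ be continuous, equal to $1$ on $C_{3\delta}$ and to $0$ outside $C_{4\delta}$. Put $g=\chi g_0+(1-\chi)f$. On $U\setminus C_{3\delta}$ the point $g(w)$ lies between $f(w)$ and $\pi f(w)$, so $g(w)\ne w$. A fixed point in $C_{3\delta}$ lies in $L$, hence in $\Omega$, and is a zero of $\psi$. It can exist only if the index is nonzero, and then it equals $\pi(c)\in O$. □

**Theorem 5.1** *Let $\dim Z\ge2$ and let $q\in\mathcal M$ be qualified. A nonempty closed set $e\subset F(q)$ is essential if and only if it carries index.*

*Proof* Sufficiency is part of Theorem 3.2. Suppose that $e$ does not carry index. Fix a compact neighborhood $W$ of $e$ such that every clopen subset of $F^\circ(q)$ contained in $W$ has index zero. By Theorem 4.1, it suffices to construct, for each $\varepsilon>0$, an economy $3\varepsilon$-near $q$ with no equilibrium in $W$. We describe the construction of $S',A'$; that of $T',B'$ is the same.

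We use the following consequence of compactness. For a compact $A\subset K\times X$, let $A^t$ be its open $t$-neighborhood. Then
$$w_n\to w,\quad\alpha_n\to\alpha,\quad\alpha_n\in\overline{\operatorname{co}}\,A^{1/n}(w_n)\quad\Longrightarrow\quad\alpha\in\overline{\operatorname{co}}\,A(w).\tag{5.1}$$
Indeed, $A^{1/n}(w_n)$ eventually lies in any given neighborhood of $A(w)$.

(1) *A neighborhood of the core.* Let $A_0=\{a_q\ge\varepsilon\}$, a compact subset of $A_q$. Each $A_0(w)$ is covered by finitely many compact convex subsets of $A_q(w)$, and the convex hull of their union is compact. Hence
$$\overline{\operatorname{co}}\,A_0(w)\subset\operatorname{co}A_q(w).\tag{5.2}$$
Put $r(x)=\min\{1,d(x,\operatorname{aff}X\setminus X)\}$ if $\dim X<\infty$, and $r=0$ otherwise. Since $q$ is qualified, $r(x)>0$ on the compact set $\{w\in F^\circ(q):A_0(w)\ne\emptyset\}$. Choose $\eta\in(0,\varepsilon]$ with $r(x)>\eta$ on that set. Choose $\lambda\in(0,1)$ with $\lambda\operatorname{diam}X\le\varepsilon$.

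There is an open set $N\supset F^\circ(q)$ such that, for $w\in N$:

- (N1) $d(x,S(w))\le\varepsilon$;
- (N2) if $A_0(w)\ne\emptyset$, then $r(x)>\eta$;
- (N3) if $\sigma\in S(w)$, $\alpha\in\overline{\operatorname{co}}\,A_0(w)$ and $\sigma-x$ is a positive multiple of $\alpha-x$, then $\|\sigma-x\|<\lambda\eta$.

The first two properties follow from continuity and compactness. Suppose that (N3) fails at points arbitrarily close to the core. Passing to a subsequence and using (5.1) and (5.2), we get $w\in F^\circ(q)$, $\sigma\in S(w)\setminus\{x\}$ and $\alpha\in\operatorname{co}A_q(w)$. Since $\alpha\ne x$, the vector $\sigma-x$ is still a positive multiple of $\alpha-x$. Qualification gives $x\in\operatorname{ri}X$. So $\sigma\in S(w)\cap\tilde A_q(w)$, contrary to $w\in F^\circ(q)$.

We shrink $N$ so that the corresponding properties also hold in the second coordinate.

(2) *Removing fixed points from $W$.* Put $f=\Phi(q,\cdot)$. The components of $N$ are open, only finitely many meet the core, and their boundaries miss the core. If such a component $U$ lies in $W$, then $\operatorname{ind}(f,U)=0$ by the choice of $W$. Apply Lemma 5.2 to each of these finitely many components $U$, with $O=U\setminus W$. We obtain a continuous $g=(g_1,g_2):K\to K$ with $g=f$ outside $N$ and
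$$\kappa:=\min_{w\in W}\|g(w)-w\|>0.$$

(3) *The new constraints.* Put $\ell(x)=\min\{\eta,\max\{\kappa,r(x)\}\}$ and
$$\gamma(w)=x+\ell(x)\,\frac{g_1(w)-x}{\max\{\kappa,\|g_1(w)-x\|\}}.$$
If $\ell(x)\le\kappa$, then $\gamma(w)\in[x,g_1(w)]$. Otherwise $\|\gamma(w)-x\|\le r(x)$. In both cases $\gamma(w)\in X$.

Choose a continuous $\mu:K\to[\lambda,1]$ equal to $1$ where $d(x,S(w))\le\varepsilon$ and to $\lambda$ where $d(x,S(w))\ge2\varepsilon$. Define
$$S'(w)=\{(1-s)\sigma+s\gamma(w):\sigma\in S(w),\ \lambda\le s\le\mu(w)\}.$$
This mapping is continuous with nonempty compact convex values. Taking $s=\lambda$ shows that every point of $S(w)$ is within $\varepsilon$ of $S'(w)$. By convexity, every point of $S'(w)$ is within $\mu(w)\,d(\gamma(w),S(w))$ of $S(w)$. This number is at most $\varepsilon$ if $\mu(w)=\lambda$, and at most $\eta+2\varepsilon$ otherwise. So $\sup_Kh(S,S')\le3\varepsilon$.

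(4) *Admissible test points.* Consider the compact set
$$W_1=\{w\in W:\|g_1(w)-x\|\ge\kappa,\ x\in S'(w)\}.$$
We claim that, for $w\in W_1$,
$$\gamma(w)\in S'(w),\qquad x\notin\overline{\operatorname{co}}\big(A_0(w)\cup\{\gamma(w)\}\big).\tag{5.3}$$
Since $x\in S'(w)$ and $\gamma(w)\ne x$, there are $\sigma\in S(w)$ and $s\in[\lambda,1)$ with
$$\sigma-x=\frac{s}{1-s}\,(x-\gamma(w)).\tag{5.4}$$
By (5.2), the second assertion of (5.3) can fail only if $x-\gamma(w)$ is a positive multiple of $\alpha-x$ for some $\alpha\in\overline{\operatorname{co}}\,A_0(w)$.

Let $w\in N$. Then $\mu(w)=1$ by (N1), so $\gamma(w)\in S'(w)$. If such an $\alpha$ existed, (N2) would give $\|\gamma(w)-x\|=\eta$. By (5.4), $\sigma-x$ would then be a positive multiple of $\alpha-x$ of norm at least $\lambda\eta$, contrary to (N3).

Let $w\notin N$. Then $\gamma(w)-x$ is a positive multiple of $\Phi_1(q,w)-x$. If $x\notin S(w)$, then (3.1) and (5.4) give $0\in\operatorname{pos}(S(w)-x)$, which is impossible because $S(w)$ is convex. So $x\in S(w)$, whence $\mu(w)=1$ and $\gamma(w)\in S'(w)$. Now (3.1) gives $\gamma(w)-x\in\operatorname{pos}(A_q(w)-x)$. This convex set omits $0$, so it does not contain $x-\gamma(w)$. By (5.2), no such $\alpha$ exists. The claim follows.

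(5) *The economy.* The set
$$A_1=A_0\cup\{(w,\gamma(w)):w\in W_1\}$$
is compact. By (5.2) and (5.3), $x\notin\overline{\operatorname{co}}\,A_1(w)$ for every $w\in K$. By (5.1) and compactness of $K$, there is $t>0$ such that $A'=A_1^t$ satisfies $x\notin\operatorname{co}A'(w)$ for all $w$.

Construct $T'$, $W_2$ and $B'$ from $g_2$ in the same way. Then $(S',T',A',B')$ is an economy $3\varepsilon$-near $q$. An equilibrium $w\in W$ would belong to $W_1\cup W_2$, by the definition of $\kappa$. But $\gamma(w)\in S'(w)\cap A'(w)$ on $W_1$, and similarly $T'(w)\cap B'(w)\ne\emptyset$ on $W_2$. So there is no equilibrium in $W$. □

**Corollary 5.1** *Let $\dim Z\ge2$, let $q\in\mathcal M$ be qualified, and suppose that $F^\circ(q)$ has finitely many components. Then the minimal essential sets of $F(q)$ are exactly the components of $F^\circ(q)$ with nonzero index.*

*Proof* These components carry index. If a closed set $e\subset F(q)$ contains none of them, choose in each one a point outside $e$. The complement of the chosen points is a neighborhood of $e$ that contains no clopen subset of the core with nonzero index. By Theorem 5.1, $e$ is not essential. □

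**Remark 5.2** (1) Theorem 5.1 fails for $\dim Z\le1$. The problem in Theorem 4.2(b) is qualified and its core is the interval $Y$, so only $Y$ carries index. Yet $\{-2,0,2\}$ is essential. With the same $X,Y,S,T$ and a one-point $Z$, the core is again $Y$, and $\{0\}$ is essential.

(2) The core cannot be replaced by the solution set in Corollary 5.1. Take $X=[0,1]$, $Y=\{0\}$, $Z=[0,1]^2$, $S\equiv[\frac14,\frac12]$ and $P(x)=\{(x,0)\}$. Let $Q$ hold everywhere, and let $(u,0,z)\in R$ mean $u\le\max\{z_1,\frac34\}$. Then $F(q)=[\frac14,\frac12]$, while $F^\circ(q)=\{\frac12\}$ is the only minimal essential set.

(3) Two questions are left open: which essential sets occur when $q$ is not qualified, and which pairs $X,Y$ admit disconnected minimal essential sets when $\dim Z=1$.
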